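# Short proofs of the MinGreedy approximation ratios for the 0/1 Knapsack and Subset-Sum Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Güntzer and Jungnickel showed that their algorithm MinGreedy is 1-approximate for the minimization version and ½-approximate for the maximization version of the 0/1 Knapsack Problem. They also determined the ratios of three variants for the Subset-Sum Problem, down to ¼ for minimization and ⅓ for maximization. We give short proofs of all these ratios under the original assumptions: weights and profits are positive, and every single item fits into the knapsack. Both knapsack ratios follow from one bound on the absolute error. The minimization ratios for Subset-Sum follow from a term-by-term comparison of the inserted items with an optimal solution.

*Keywords:* Knapsack; Subset-Sum; Greedy heuristics; Worst-case analysis

## 1. Introduction

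Let $N=\{1,\dots,n\}$ be a set of items with positive integer weights $w_i$ and profits $p_i$, and let $c$ be a capacity. For $A\subseteq N$ we write $w(A)$ and $p(A)$ for the total weight and profit. As in [5], we assume throughout that

$$w_i\le c\quad\text{for all } i\in N,\qquad d:=w(N)-c>0. \tag{1}$$

A set $X$ is a *packing* if $w(X)\le c$, and a set $Y$ is a *cover* if $w(Y)\ge d$. The Knapsack Problem and its minimization version are

$$\textbf{KP:}\quad x^*=\max\{p(X): X \text{ is a packing}\},$$

$$\textbf{MinKP:}\quad y^*=\min\{p(Y): Y \text{ is a cover}\}.$$

Taking $p_i=w_i$ for all $i$ gives the Subset-Sum Problems SSP and MinSSP.

The packings are exactly the complements of the covers. An algorithm that returns a cover of profit $y$ therefore also returns a packing of profit $x=p(N)-y$, and the two solutions have the same absolute error

$$\Delta:=y-y^*=x^*-x .$$

The algorithm is *$\varepsilon$-approximate* for the minimization problem if $\Delta\le\varepsilon y^*$ on all instances, and for the maximization problem if $\Delta\le\varepsilon x^*$ on all instances.

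## 2. Overview of the ratios and earlier work

Table 1 lists the results, all of which are due to Güntzer and Jungnickel [5]. They comprise every approximation theorem of [5] on the MinGreedy algorithms. Theorems 2 and 3 of that paper concern older heuristics and are not treated here.

**Table 1.** Approximation ratios under assumption (1)

| Algorithm | Problems | Maximization | Minimization | In [5] | Here |
|---|---|---|---|---|---|
| MinGreedy | KP/MinKP | 1/2 | 1 | Theorem 1 | Theorem 1 |
| MinGreedy 1 | SSP/MinSSP | 1/2 | 1/2 | Theorem 4 | Theorem 2 |
| MinGreedy 2 | SSP/MinSSP | 1/3 | 1/2 | Theorem 5 | Theorem 3 |
| MinGreedy 3 | SSP/MinSSP | 1/3 | 1/4 | Theorem 6 | Theorem 4 |

The greedy method for MinKP goes back to Gens and Levner [3]. Csirik, Frenk, Labbé and Zhang [1] proved its minimization ratio, and Labbé, Schmeichel and Hakimi [6] treated a more general problem. The choice of the item $j$ in our proof of Theorem 1 and the exchange inequality (3) are, as we recall it, the argument of [1]. We claim no novelty for them.

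The simplification in Theorem 1 is that the same item and the same inequality also settle KP. The proof in [5] uses an induction for MinKP and then a separate argument for KP, based on the classical critical-item bound (see [7]). Neither is needed here.

For Subset-Sum, Lemma 1 borrows the term-by-term comparison familiar from the greedy algorithm for matroids (see Gale [2]). It reduces the ratio ¼ to one case with three items, whereas [5] uses nested case distinctions and applies the ratio ½ to a residual instance. Our proof of the ratio ⅓ keeps two ingredients of [5], the threshold $c/3$ and the two lightest items above it, but it need not trace which items are inserted. Later algorithms achieve better ratios, for instance those of Grigoriu [4]. Our concern is only the analysis of the algorithms of [5].

## 3. The ratios for the KP and MinKP

Number the items so that

$$\frac{p_1}{w_1}\le\frac{p_2}{w_2}\le\dots\le\frac{p_n}{w_n}. \tag{2}$$

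For later use we describe a run of the algorithm on an arbitrary cover $I\subseteq N$. MinGreedy itself is the run on $I=N$.

**Algorithm 1** (MinGreedy [5], run on $I$).

```
C := ∅;  S := I
while S ≠ ∅ do
    let j be a heaviest item of S
    if w(C) + w_j ≥ d
        then record the cover C ∪ {j} and delete j from S    [completion]
        else move the first item of S to C                   [insertion]
return a recorded cover of least profit
```

The implementation in [5] stores the best cover implicitly and stops once $p(C)$ reaches the best recorded profit. These devices do not affect the profit returned.

From now on $C$ denotes the set of inserted items at the end of the run. The items of $I\setminus C$ are the *completion items*. For a completion item $j$ put

$$C_j:=\{i\in C: i<j\},\qquad K_j:=C_j\cup\{j\}.$$

We use only two properties of a run.

**(A)** We have $w(C)<d$. Hence every cover contained in $I$ contains a completion item.

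**(B)** For every completion item $j$, the set $K_j$ is a cover, $y\le p(K_j)$, and $x\ge p(N\setminus K_j)$.

Property (A) holds because an item is inserted only if the weight stays below $d$. For (B), note that as long as $j$ lies in $S$, only items preceding $j$ can be inserted. So the cover recorded for $j$ is a subset of $K_j$.

**Theorem 1.** *Under assumption (1), MinGreedy is $1$-approximate for MinKP and $\frac12$-approximate for KP.*

**Proof.** Let $Y$ be an optimal cover. By (A) it contains a completion item. Let $j$ be the first one, and put $\lambda=p_j/w_j$. Every item of $C_j\setminus Y$ precedes $j$, and no item of $Y\setminus C_j$ does. Since $w(C_j)<d\le w(Y)$, the order (2) gives

$$p(C_j\setminus Y)\le\lambda\,w(C_j\setminus Y)<\lambda\,w(Y\setminus C_j)\le p(Y\setminus C_j). \tag{3}$$

Thus $p(C_j)<y^*$, and (B) yields $\Delta<p_j$.

Now $p_j\le y^*$, because $j\in Y$. Also $p_j\le x$: by (1) the set $N\setminus\{j\}$ is a cover, so it contains a completion item $k$, and the packing $N\setminus K_k$ contains $j$. Therefore

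$$\Delta<\min\{y^*,x\}.$$

As $x^*=x+\Delta>2\Delta$, both ratios follow. ∎

Both ratios are tight, as the following instances from [5] show. For $m\ge4$ take weights $(m-2,m-1,m-1,1)$, profits $(m-2,m,m,2)$ and $d=m$. Then $y=x^*=2m-2$ and $y^*=x=m+2$.

## 4. The ratios for the SSP and MinSSP

Now let $p_i=w_i$. Every order satisfies (2), and we choose

$$w_1\ge w_2\ge\dots\ge w_n .$$

The three algorithms of [5] return the best cover found in the following runs of Algorithm 1.

- **MinGreedy 1:** the run on $N$.
- **MinGreedy 2:** the runs on $N$ and on $N\setminus\{1\}$, which is a cover by (1).
- **MinGreedy 3:** the runs on all those sets $\{i,\dots,n\}$ that are covers.

Each algorithm includes the runs of the previous one and so inherits its ratios. Property (B) holds for each of the runs, with $x$, $y$ and $\Delta$ referring to the final result. Since $w(C_j)<d$, every completion item $j$ of every run satisfies

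$$y<d+w_j,\qquad\text{or equivalently}\qquad x>c-w_j. \tag{4}$$

The next lemma finds the first place where the inserted items fall behind an optimal cover.

**Lemma 1.** *Let $Y=\{a_1<\dots<a_l\}$ be an optimal cover, and suppose that the algorithm performs a run on a set containing $Y$. Let $b_1<b_2<\cdots$ be the items inserted in this run. Then there is an index $t\le l$ such that $b_i\le a_i$ for all $i<t$, the item $a_t$ is a completion item, and*

$$K_{a_t}=\{b_1,\dots,b_{t-1},a_t\},\qquad \Delta<w_{a_t}\le y^*/t. \tag{5}$$

**Proof.** Put $b_i=\infty$ for $i>|C|$. If $b_i\le a_i$ held for all $i\le l$, we would have $w(C)\ge w(Y)\ge d$, contrary to (A). So there is a least $t\le l$ with $b_t>a_t$. Then

$$b_1,\dots,b_{t-1}<a_t<b_t,$$

so $a_t$ is not inserted and $K_{a_t}$ is as stated. Finally, $\Delta<w_{a_t}$ follows from (4) and $d\le y^*$, and $t\,w_{a_t}\le w_{a_1}+\dots+w_{a_t}\le y^*$. ∎

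**Theorem 2.** *Under assumption (1), MinGreedy 1 is $\frac12$-approximate for both MinSSP and SSP.*

**Proof.** The ratio for SSP is a case of Theorem 1. For MinSSP apply Lemma 1 to an optimal cover $Y$. If $t=1$, then $K_{a_1}\subseteq Y$, so $\Delta=0$ by (B). If $t\ge2$, then $\Delta<y^*/2$ by (5). ∎

**Theorem 3.** *Under assumption (1), MinGreedy 2 is $\frac12$-approximate for MinSSP and $\frac13$-approximate for SSP.*

**Proof.** The ratio for MinSSP is inherited from Theorem 2. For SSP we show that $x>\frac23c$ or $x=x^*$. Call an item *large* if its weight exceeds $c/3$, and *small* otherwise. By (4) we may assume that all completion items of both runs are large.

Suppose that some packing contains two large items. Then the last two large items $u<v$ form a packing, so the cover $N\setminus\{u,v\}$ contains a completion item $j$ of the first run. As $j$ is large, it precedes $u$ and $v$. Hence $u,v\notin K_j$, and $x\ge w_u+w_v>\frac23c$ by (B).

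Otherwise every packing contains at most one large item. Let $j$ be any completion item of the second run. The packing $N\setminus K_j$ contains item 1, which is a heaviest large item. It also contains all small items, because they come after $j$. It is therefore optimal, and $x=x^*$. ∎

**Theorem 4.** *Under assumption (1), MinGreedy 3 is $\frac14$-approximate for MinSSP and $\frac13$-approximate for SSP.*

**Proof.** The ratio for SSP is inherited from Theorem 3. For MinSSP let $Y=\{a_1<\dots<a_l\}$ be an optimal cover, and apply Lemma 1 to the run on $\{a_1,\dots,n\}$. If $t\ge 2$, then $b_1\le a_1$ forces $b_1=a_1$.

If $t\le2$, it follows that $K_{a_t}\subseteq Y$, so $\Delta=0$. If $t\ge4$, then $\Delta<y^*/4$ by (5).

If $t=3$, then $K_{a_3}=\{a_1,b_2,a_3\}$. Comparing this cover with $Y$ gives

$$\Delta\le w_{b_2}-w_{a_2}\le w_{a_1}-w_{a_2}.$$

By (5) we also have $w_{a_2}\ge w_{a_3}>\Delta$. Hence $w_{a_1}>2\Delta$, and

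$$y^*\ge w_{a_1}+w_{a_2}+w_{a_3}>4\Delta .\qquad ∎$$

The instances in Table 2, taken from [5], show that no ratio in this section can be lowered. In the second row only the minimization ratio is approached, and in the third row MinGreedy 2 approaches only its maximization ratio.

**Table 2.** Tight instances ($m\ge2$, $m\to\infty$)

| Algorithm | Weights | $d$ | $y$ | $y^*$ | $x$ | $x^*$ |
|---|---|---|---|---|---|---|
| MinGreedy 1 | $2m,\ m+1,\ m+1$ | $2m+2$ | $3m+1$ | $2m+2$ | $m+1$ | $2m$ |
| MinGreedy 2 | $2m-1,\ 2m-1,\ m,\ m$ | $2m$ | $3m-1$ | $2m$ | $3m-1$ | $4m-2$ |
| MinGreedy 2, 3 | $2m,\ 2m-1,\ m,\ m,\ m$ | $4m$ | $5m-1$ | $4m$ | $2m$ | $3m-1$ |

The condition $w_i\le c$ enters only the proofs of the maximization ratios. Thus the minimization ratios remain valid whenever $0<d\le w(N)$, provided that MinGreedy 2 skips its second run if $N\setminus\{1\}$ is not a cover.
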